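\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\cell}{\mathcal{C}}
\newcommand{\tree}{\mathfrak{T}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\fs}{\mathcal{S}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fcart}{\hat f_{\operatorname{CART}}}
\newcommand{\ferm}{\hat f_{\operatorname{ERM}}}
\newcommand{\rmsp}{r_{\operatorname{MSP}}}

\title{Short Proofs and a Correction for the\\ Merged-Staircase Characterization of CART}
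\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tan, Klusowski and Balasubramanian state that, for sparse regression on uniform binary covariates, the merged-staircase property (MSP) is necessary and generically sufficient for CART to be consistent in high dimensions, while empirical risk minimization (ERM) succeeds without it. We give short, elementary proofs of all three assertions for CART with the minimum impurity decrease stopping rule used in their upper bound. Necessity and sufficiency follow from one concentration event. The lower bound holds at every sample size, and the upper bounds shed their $\log n$ terms. The original paper further claims necessity under every stopping rule. We show that this claim is false: fully grown CART learns the non-MSP function $x_1x_2+x_1x_3+x_1x_2x_3$ from $n$ noiseless samples as soon as $d\to\infty$ and $n/\log d\to\infty$. Under the independence condition that the original argument implicitly uses, we recover the lower bound for all greedy trees, stopping rules and ensembles by a short symmetry argument.
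\end{abstract}

\section{Introduction}

A regression tree predicts by partitioning the covariate space and averaging the responses within each part. Searching over all trees is expensive, so in practice the partition is grown one split at a time, most often by CART \citep{breiman1984}, which is also the base learner of random forests \citep{breiman2001}. The statistical price of this shortcut is the subject of \citet{tkb}, henceforth TKB. This paper revisits the proof of their main theorem.\footnote{Statement numbers attributed to TKB refer to the arXiv text.}

We observe $n$ independent pairs
\[
Y_i=f^*(\bX_i)+\varepsilon_i,\qquad i=1,\ldots,n,
\]
where $\bX_i$ has the uniform distribution $\nu$ on $\{\pm1\}^d$, and the $\varepsilon_i$ are identically distributed, centered and independent of the covariates. The function $f^*$ depends only on the coordinates in a set $S^*\subset[d]$ of size $s$. Norms and inner products of functions are those of $L^2(\nu)$. We write $R(g)=\|g-f^*\|^2$, and $\risk(\hat f)=\E R(\hat f)$ for the expected risk of an estimator.

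\subsection{The Merged-Staircase Characterization}

Expand $f^*=\sum_{S\in\fs}\alpha_S\chi_S$, where $\chi_S(\bx)=\prod_{j\in S}x_j$ and every $\alpha_S$ is nonzero. Following \citet{abbe2022}, $f^*$ has the \emph{merged-staircase property} (MSP) if $\fs$ can be listed so that each set has at most one element outside the union of its predecessors. Theorem~1.1 of TKB makes three assertions, which we prove in the following form.

\begin{theorem}[Informal]\label{thm:informal}
Let the noise be sub-Gaussian, and fit CART with a minimum impurity decrease threshold above the noise level.
\begin{itemize}
\item (Necessity) If MSP fails, then $\risk(\fcart)=\Omega(1)$ for all $n$ and $d$.
\item (Near sufficiency) If MSP holds, the coefficients are generic, $n=\Omega(2^s\log d)$, and the threshold is below the signal level, then $\risk(\fcart)=O(2^s/n)$.
\end{itemize}
In either case, the ERM tree has $\risk(\ferm)=O(2^s\log d/n)$.
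\end{theorem}

The formal versions are Theorem~\ref{thm:necessity}, Proposition~\ref{prop:erm}, Theorem~\ref{thm:sufficiency} and Proposition~\ref{prop:generic}. They cover every threshold and sample size allowed in TKB's upper bound.

\subsection{The Role of the Stopping Rule}

TKB claim more for necessity. Their Theorem~5.1 gives a constant lower bound, up to sample sizes exponential in $d$, for every non-MSP function, every greedy criterion and every stopping rule. \emph{We do not prove that statement, because it is false, even for CART.} The next theorem gives a counterexample and a replacement.

\begin{theorem}[Informal]\leavevmode
\begin{itemize}
\item There are non-MSP functions that CART, fully grown or stopped with a small threshold, learns from noiseless data whenever $d\to\infty$ and $n/\log d\to\infty$.
\item The exponential lower bound holds for all greedy trees and ensembles, however stopped or pruned, if the covariates to be missed are individually \emph{independent} of the response, jointly with the covariates that remain available. This covers all parities of degree at least two, all nonconstant even functions, and all two-valued non-MSP functions.
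\end{itemize}
\end{theorem}

See Theorems~\ref{thm:counter} and~\ref{thm:masked}. The first part also shows that the threshold required in Theorem~\ref{thm:informal} has the right order when $n$ is polynomial in $d$.

\subsection{Comparison with the Original Proofs}

TKB's is the only earlier treatment of the characterization that we know. Their lower bound treats a root-to-leaf path as a stochastic process, couples it to auxiliary processes, and tracks the sample counts along it. For Theorem~\ref{thm:informal} none of this is needed. The event that keeps CART away from irrelevant covariates in the upper bound also keeps it away from the relevant covariates that no staircase reaches.

The union bound over $3^s$ cells behind that event is from TKB's Appendix~H. We need it only for cell means, and we control the leaf averages by one orthogonal projection. For ERM, we replace localized Gaussian and Rademacher complexities and Talagrand's inequality by a sum of exponential moments over a grid. This is a standard device \citep{barron1991}, used here with unbiased rounding in the spirit of Maurey \citep{pisier1981}.

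In Theorem~\ref{thm:masked} we keep TKB's idea of deleting covariates from the data. Symmetry then reduces the problem to the entropy bound on average depth that they use for non-adaptive trees (their Lemma~B.3), so no analysis of sample counts is required.

\subsection{Other Related Work}

Sufficient conditions for high-dimensional consistency of CART were given by \citet{syrgkanis2020} and \citet{chi2022}. More recently, \citet{xu2026erm} proved oracle inequalities for ERM trees in greater generality, and \citet{xu2026stop} separated two stopping rules for CART in terms of spatial adaptation. \citet{ruth2016} studied how heteroscedasticity moves the splits of a tree, and \citet{durst2026} analyzed a bias in split selection caused by correlated features.

The difference between uncorrelated and independent covariates is also what separates correlational from general statistical queries in \citet{joshi2024}. Our counterexample is analogous to the finding of \citet{dandi2024} that reusing data lets gradient descent learn functions outside the staircase class. CART reuses its data at every level of the tree.

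\section{Regression Trees}

\subsection{Cells and Splits}

A \emph{cell} $\cell$ is obtained by fixing the coordinates in a set $J(\cell)\subset[d]$, so that $\nu(\cell)=2^{-|J(\cell)|}$. It contains $N(\cell)$ observations, with average response $\bar Y_\cell$. We put $\mu_\cell=\E\{f^*(\bX)\mid\bX\in\cell\}$. Splitting on $k\notin J(\cell)$ produces the children $\cell_\pm=\{\bx\in\cell:x_k=\pm1\}$. The split is \emph{valid} if both children contain an observation. Its population signal is the conditional covariance of $f^*(\bX)$ and $X_k$, namely
\begin{equation}\label{eq:cov}
c_k(\cell)=\frac{\mu_{\cell_+}-\mu_{\cell_-}}2=\sum_{S\in\fs:\;S\setminus J(\cell)=\{k\}}\pm\alpha_S,
\end{equation}
where the signs are determined by $\cell$. A \emph{tree model} is a function that is constant on the leaves of a tree of successive splits.

\subsection{ERM Trees and CART}

Given $M\ge\|f^*\|_\infty$, the estimator $\ferm$ minimizes $\sum_i(Y_i-g(\bX_i))^2$ over tree models $g$ of depth at most $s$ with leaf labels in $[-M,M]$.

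The \emph{gain} of a valid split, which is $N(\cell)$ times its impurity decrease, is
\[
G(k,\cell)=H(k,\cell)\,(\bar Y_{\cell_+}-\bar Y_{\cell_-})^2,\qquad H(k,\cell)=\frac{N(\cell_+)N(\cell_-)}{N(\cell)}.
\]
CART with threshold $\gamma\ge0$ makes a valid split of largest gain at each node, provided that this gain is at least $n\gamma$. Otherwise the node becomes a leaf with label $\bar Y_\cell$. We denote the result by $\fcart$. The choice $\gamma=0$ gives the fully grown tree.

\subsection{Greedy Trees and Ensembles}

A \emph{greedy tree} may replace $G(k,\cell)$ by any fixed function of $\{(X_{ik},Y_i):\bX_i\in\cell\}$ that is unchanged when all the $X_{ik}$ are negated. It may be stopped or pruned in any way. As in a random forest, it may be fitted to a bootstrap sample, and it may choose each split from a uniformly random candidate set of fixed size. We make explicit two conventions on which TKB also rely: only valid splits are made, and ties are broken uniformly at random. An \emph{ensemble} is an average of greedy trees.

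\section{Covariate Selection by CART}

\begin{assumption}\label{ass}
We have $\|f^*\|_\infty\le M$ with $M>0$, and $\E e^{t\varepsilon}\le e^{\sigma^2t^2/2}$ for all real $t$.
\end{assumption}

Under this assumption, set
\[
K=M^2+\sigma^2,\qquad L=\log(4\cdot3^sdn),
\]
and fix any $\tau\ge12KL$. TKB's choice, $\tau=18(9\|f^*\|_\infty^2+\sigma^2)\log(18\cdot3^sdn)$, is admissible with $M=\|f^*\|_\infty$. Call a cell \emph{relevant} if $J(\cell)\subset S^*$. There are $3^s$ relevant cells.

\begin{lemma}\label{lem:event}
Under Assumption~\ref{ass}, there is an event $\Omega$ of probability at least $1-1/(16n^3)$ on which every valid split of every relevant cell satisfies
\begin{equation}\label{eq:gain}
\Big|\sqrt{G(k,\cell)}-2\sqrt{H(k,\cell)}\,|c_k(\cell)|\Big|<\sqrt\tau.
\end{equation}
If $\gamma\ge\tau/n$, then on $\Omega$ every node of the CART tree is relevant, and every split it makes has $c_k(\cell)\ne0$.
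\end{lemma}

\begin{proof}
Given which observations fall in a fixed cell $\cell'$, their responses are independent, have mean $\mu_{\cell'}$, and are sub-Gaussian with variance proxy $K$. By Hoeffding's inequality, the probability that $\cell'$ is occupied and $N(\cell')(\bar Y_{\cell'}-\mu_{\cell'})^2\ge\tau/2$ is at most $2e^{-\tau/(4K)}\le2e^{-3L}$. Let $\Omega$ be the event that this happens for none of the at most $2d3^s$ children of relevant cells. Then $\P(\Omega^c)\le4d3^se^{-3L}\le1/(16n^3)$. On $\Omega$, the left side of \eqref{eq:gain} is less than
\[
\sqrt{\frac\tau2}\left(\sqrt{\frac{N(\cell_-)}{N(\cell)}}+\sqrt{\frac{N(\cell_+)}{N(\cell)}}\right)\le\sqrt\tau.
\]
If CART splits a relevant cell on $k$, then $G(k,\cell)\ge n\gamma\ge\tau$, and \eqref{eq:gain} forces $c_k(\cell)\ne0$. In particular $k\in S^*$, so the children are relevant. Induction from the root finishes the proof.
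\end{proof}

\section{CART and Non-MSP Functions}

\subsection{Thresholds Above the Noise Level}

Start with the empty set. As long as some $S\in\fs$ has exactly one element outside the current set, add that element. Let $A^*$ be the final set, so that
\begin{equation}\label{eq:closed}
|S\setminus A^*|\ne1\qquad\text{for all }S\in\fs.
\end{equation}
TKB's \emph{MSP residual} is $\rmsp=\sum_{S\not\subset A^*}\alpha_S\chi_S$. If it vanishes, then listing the sets used in the construction, followed by the others, shows that MSP holds. Hence $\|\rmsp\|>0$ for every non-MSP function.

\begin{theorem}\label{thm:necessity}
Under Assumption~\ref{ass}, for all $n$, $d$ and $\gamma\ge\tau/n$,
\[
\risk(\fcart)\ge\Big(1-\frac1{16n^3}\Big)\|\rmsp\|^2.
\]
The same bound holds after any pruning.
\end{theorem}

\begin{proof}
If $J(\cell)\subset A^*$ and $k\notin A^*$, then any $S$ in the sum \eqref{eq:cov} would have $S\setminus A^*=\{k\}$, contrary to \eqref{eq:closed}. So $c_k(\cell)=0$. By Lemma~\ref{lem:event} and induction from the root, on $\Omega$ the tree splits only on coordinates in $A^*$. Every function of those coordinates is at distance at least $\|\rmsp\|$ from $f^*$.
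\end{proof}

\subsection{Thresholds Below the Noise Level}

The restriction on $\gamma$ cannot be removed.

\begin{theorem}\label{thm:counter}
Let $\varepsilon=0$ and $f^*(\bx)=a\,x_1x_2+b\,x_1x_2x_3+c\,x_1x_3$, where
\[
abc\ne0,\qquad\rho:=\frac{2ab}{a^2+b^2+c^2}>\sqrt2-1.
\]
If $d\to\infty$, $n/\log d\to\infty$ and $0\le\gamma\le(a^2+b^2+c^2)(\log d)/n$, then $\risk(\fcart)\to0$.
\end{theorem}

\begin{proof}
The proof is in Appendix~\ref{app:counter}. No other result depends on it.
\end{proof}

These functions have no linear term, so MSP fails. For $a=b=c=1$ and $n=d$, TKB's Theorem~5.1 would give a risk of at least $3-o(1)$. The conditions on $(a,b,c)$ are open, so assuming generic coefficients, as in their Theorem~7.1, does not help.

The mechanism is that $X_3$ is uncorrelated with $Y$ but correlated with $Y^2$. An irrelevant covariate wins a split by separating large responses from small ones in the sample. Since $X_3Y$ is correlated with $Y$, that split also shifts the average of $X_3Y$ in each child. After a few levels these shifts add up, and $X_3$ beats all the irrelevant covariates.

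\begin{remark}\label{rem:gap}
The gap in TKB's proof is in Step~2 of their Lemma~D.1. It checks that each monomial of $f^*$ is independent of certain covariates, and concludes that $Y$ is independent of them. For $a=b=c=1$, each of the three monomials is independent of $X_3$, yet $\E\{X_3Y^2\}=2$. Their result for the XOR function involves a single monomial and is unaffected.
\end{remark}

\section{Greedy Trees and Masked Covariates}

We now state the missing independence as a hypothesis. Let $A,T\subset[d]$ be disjoint, and for $k\in T$ put $U_k=\{k\}\cup([d]\setminus(A\cup T))$. We say that $T$ is \emph{masked given $A$} if $\bX_{U_k}$ is independent of $(\bX_A,f^*(\bX))$ for every $k\in T$. Assumption~\ref{ass} is not needed in this section.

\begin{theorem}\label{thm:masked}
Suppose that $T$ is masked given $A$, and set
\[
r=f^*-\E\{f^*\mid\bX_{T^c}\}=\sum_{S\cap T\ne\emptyset}\alpha_S\chi_S,\qquad\delta=\frac{|T|\log_2n}{d-|A|-|T|+1}.
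\]
Every greedy tree satisfies $\risk(\hat f)\ge(1-\delta)\|r\|^2$. If $|Y|\le M_Y$ almost surely, every ensemble satisfies $\risk(\hat f)\ge\|r\|^2-2M_Y\delta\|r\|$.
\end{theorem}

\begin{proof}
Draw the candidate set and a tie-breaking order in advance, independently for each cell. Let $\tree$ be the tree grown until no valid candidate split remains. It refines every stopped or pruned version. Let $B$ be the union of its leaves that fix some coordinate in $T$.

\textit{Step 1: $\P\{\bx\in B\}\le\delta$ for each $\bx$.}
For $k\in T$, grow $\tree_k$ from the same data and random choices, but forbid splits on $T\setminus\{k\}$. Let $J_k(\bx)$ be the set of coordinates fixed by its leaf containing $\bx$. Deleting losing candidates does not change a winner. So if $k$ is the first element of $T$ used on the path of $\bx$ in $\tree$, then $k\in J_k(\bx)$.

By masking, the law of $\tree_k$ is invariant under permutations and sign changes of the coordinates in $U_k$. Let $\bX'$ be obtained from $\bx$ by redrawing those coordinates uniformly. Then
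\[
|U_k|\,\P\{k\in J_k(\bx)\}=\E\,|J_k(\bX')\cap U_k|\le\log_2n.
\]
For the inequality, condition on $\tree_k$. A leaf that $\bX'$ can reach and that fixes $u$ coordinates of $U_k$ is reached with probability $2^{-u}$. The mean of $u$ is therefore the entropy of a distribution on at most $n$ leaves. Summing over $k\in T$ proves the claim.

\textit{Step 2: From selection to risk.}
For a single tree $\hat f$, neither $\ind_{B^c}$ nor $\hat f\ind_{B^c}$ depends on $\bx_T$. Conditioning on $\bX_{T^c}$ gives
\[
R(\hat f)\ge\|r\ind_{B^c}\|^2,\qquad\langle\hat f,r\rangle=\langle\hat f\ind_B,r\rangle.
\]
By Step~1, the first relation yields the bound for trees, and the second yields $\E\langle\hat f,r\rangle\le M_Y\delta\|r\|$. The latter passes to averages of trees. Finally, expanding $\|f^*-g-r\|^2\ge0$ shows that $R(g)\ge\|r\|^2-2\langle g,r\rangle$ for every function $g$.
\end{proof}

TKB take $A=A^*$ and a smallest set $T\subset[d]\setminus A^*$ that meets every $S\not\subset A^*$ in at least two elements. In that case $r=\rmsp$. Whenever their independence step is valid, Theorem~\ref{thm:masked} thus recovers their bound with $\log_2n$ in place of $\log_2n+2$, and with the ensemble constant of their Lemma~D.3.

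\begin{example}
In each of the following cases, $r=\rmsp\ne0$.
\begin{itemize}
\item If $f^*$ is a parity of degree at least two, take $A=\emptyset$ and let $T$ consist of two of its coordinates. Then $\delta=2(\log_2n)/(d-1)$.
\item If $f^*$ is even and nonconstant, take $A=\emptyset$ and $T=S^*$. Negating $\bx_{S^*}$ preserves $f^*$ and negates each $x_k$ with $k\in T$, which gives masking.
\item If $f^*$ is two-valued and non-MSP, take $A=A^*$ and $T=S^*\setminus A^*$. By \eqref{eq:closed}, $\E\{X_kf^*(\bX)\mid\bX_A\}=0$ for $k\in T$. Every function of a two-valued variable is affine in it, so $\E\{X_k\mid\bX_A,f^*(\bX)\}=0$. This gives masking.
\end{itemize}
\end{example}

\begin{remark}
Suppose that the noise is $\mathcal N(0,\sigma^2)$ and that masking holds for some function $g$ in place of $f^*$. The two laws of the data have Kullback--Leibler divergence $n\|f^*-g\|^2/(2\sigma^2)$. As in TKB's Section~8, Pinsker's inequality shows that Step~1, and hence the bound for trees, holds with $\delta+\sqrt n\,\|f^*-g\|/(2\sigma)$ in place of $\delta$. This is the corresponding version of their robust lower bound.
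\end{remark}

\section{ERM Trees}

\begin{proposition}\label{prop:erm}
Under Assumption~\ref{ass}, $\risk(\ferm)\le32K2^s(2+\log(5d))/n$.
\end{proposition}

\begin{proof}
Let $\theta=1/(4K)$ and $\eta^2=8\cdot2^s/(n\theta)$. For a function $g$ with $\|g\|_\infty\le M$, write $h=g-f^*$ and
\[
Z(g)=\frac1n\sum_i\big(h(\bX_i)^2-2\varepsilon_ih(\bX_i)\big),\qquad V(g)=\frac{R(g)}8-Z(g).
\]
Thus $Z(g)$ is the empirical risk of $g$ minus that of $f^*$. Since $f^*$ is a tree model of depth $s$, we have $Z(\ferm)\le0$.

\textit{Step 1: Rounding.}
Let $\mathcal G$ be the set of models on complete trees of depth $s$ with labels in the grid $(\eta\mathbb Z\cap[-M,M])\cup\{\pm M\}$. Refine the tree of $\ferm$ to a complete one, and round each label at random to an adjacent grid point, preserving its mean. Each label has variance at most $\eta^2/4$. On average over the rounding, $R$ does not decrease and $Z$ increases by at most $\eta^2/4$. Hence
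\begin{equation}\label{eq:round}
\frac{R(\ferm)}8-\frac{\eta^2}4\le\max_{g\in\mathcal G}V(g).
\end{equation}

\textit{Step 2: One function.}
Integrate out the noise, and use $2\theta\sigma^2\le1/2$, $\theta h^2\le1$, and $e^{-t}\le1-t/2$ on $[0,1]$. This gives
\[
\E e^{-\theta(h(\bX)^2-2\varepsilon h(\bX))}\le\E e^{-\theta h(\bX)^2/2}\le e^{-\theta R(g)/4}.
\]
By independence, $\E e^{n\theta V(g)}\le e^{-n\theta R(g)/8}$.

\textit{Step 3: Summing.}
If $g$ has label $a_\cell$ on leaf $\cell$ of a complete tree, then $n\theta R(g)/8\ge\sum_\cell(a_\cell-\mu_\cell)^2/\eta^2$. For any $\mu$, comparison with an integral bounds the sum of $e^{-(a-\mu)^2/\eta^2}$ over the grid by $3+\sqrt\pi<5$. There are at most $d^{2^s}$ complete trees, each with $2^s$ leaves. By Jensen's inequality,
\[
\exp\Big(n\theta\,\E\max_{g\in\mathcal G}V(g)\Big)\le\sum_{g\in\mathcal G}e^{-n\theta R(g)/8}\le(5d)^{2^s}.
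\]
Together with \eqref{eq:round}, this gives $\risk(\ferm)\le\eta^2(2+\log(5d))$.
\end{proof}

\section{CART and MSP Functions}

TKB's $\lambda$-stable merged-staircase property, for $\lambda>0$, amounts to
\begin{equation}\label{eq:stable}
\nu(\cell)\max_{k\notin J(\cell)}c_k(\cell)^2\ge\lambda\quad\text{for every relevant cell $\cell$ on which $f^*$ is nonconstant.}
\end{equation}

\begin{theorem}\label{thm:sufficiency}
Suppose that Assumption~\ref{ass} and \eqref{eq:stable} hold, that $n>8\tau/\lambda$, and that
\[
\frac\tau n\le\gamma<\Big(\sqrt{\lambda/2}-\sqrt{\tau/n}\Big)^2.
\]
This range is nonempty, and for every such $\gamma$,
\[
\risk(\fcart)\le\frac{2^{s+1}\sigma^2+8K}n.
\]
\end{theorem}

\begin{proof}
The range is nonempty because $\sqrt{\lambda/2}>2\sqrt{\tau/n}$.

\textit{Step 1: $f^*$ is constant on the leaves.}
A cell $\cell$ as in \eqref{eq:stable} has $\nu(\cell)\ge\lambda/M^2$. The expected count of each of its children is therefore at least $n\lambda/(2M^2)\ge48L$. Let $\Omega'$ be the event that $\Omega$ holds and that every relevant child of every such cell receives at least half its expected count. By Chernoff's inequality, $\Omega'$ fails with probability at most $1/(16n^3)+3^se^{-6L}\le n^{-3}$.

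On $\Omega'$, the maximizer $k$ in \eqref{eq:stable} has $H(k,\cell)\ge\frac12\min N(\cell_\pm)\ge n\nu(\cell)/8$. Then \eqref{eq:gain} gives
\[
\sqrt{G(k,\cell)}>\sqrt{n\lambda/2}-\sqrt\tau>\sqrt{n\gamma}.
\]
Combined with Lemma~\ref{lem:event}, this shows that CART splits a node exactly when $f^*$ is nonconstant on it. Each leaf $\cell$ is thus a relevant cell on which $f^*$ is constant, and $N(\cell)\ge n\nu(\cell)/2$.

\textit{Step 2: Averaging the noise.}
Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors whose $i$th entry is a function of $(\bX_i)_{S^*}$. It depends only on the covariates and has rank at most $2^s$. On $\Omega'$, its range contains all vectors that are constant on each leaf. Writing $\bar\varepsilon_\cell$ for the average noise in $\cell$, we get
\[
R(\fcart)=\sum_{\text{leaves }\cell}\nu(\cell)\bar\varepsilon_\cell^{\,2}\le\frac2n\sum_{\text{leaves }\cell}N(\cell)\bar\varepsilon_\cell^{\,2}\le\frac2n|\Pi\boldsymbol\varepsilon|^2.
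\]
The right side has expectation at most $2^{s+1}\sigma^2/n$. Off $\Omega'$, use $R(\fcart)\le8M^2+2\max_i\varepsilon_i^2$. Since $\E\max_i\varepsilon_i^4\le16n\sigma^4$, Cauchy--Schwarz bounds the contribution of this event by $8M^2/n^3+8\sigma^2/n\le8K/n$.
\end{proof}

It remains to check \eqref{eq:stable} for generic coefficients. Let $\beta$ be the smallest absolute value of a sum $\sum_{S\in\fs'}\pm\alpha_S$, over all nonempty $\fs'\subset\fs$ and all signs. Then $\beta>0$ for all coefficient vectors outside a finite union of hyperplanes.

\begin{proposition}\label{prop:generic}
If $f^*$ satisfies MSP and $\beta>0$, then \eqref{eq:stable} holds with $\lambda=2^{-s}\beta^2$.
\end{proposition}

\begin{proof}
If $f^*$ is nonconstant on $\cell$, then some $S\in\fs$ is not contained in $J(\cell)$. The first such set in an MSP ordering has exactly one element $k$ outside $J(\cell)$. The sum \eqref{eq:cov} is then nonempty, so $|c_k(\cell)|\ge\beta$. Also $\nu(\cell)\ge2^{-s}$.
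\end{proof}

Taking $\tau=12KL$ and $\gamma=\tau/n$, we obtain the rate $O(2^s/n)$ as soon as $n>96K\beta^{-2}2^sL$. This holds for $n\ge C2^s\log(2d)$, where, as in TKB, $C$ depends on the function and the noise level but not on $d$. The proof of Theorem~\ref{thm:informal} is complete.

\section{Discussion}

When its threshold lies above the noise level, CART makes only splits that have population signal, and the merged-staircase characterization can be read off from \eqref{eq:cov}. Below that level, CART also splits on irrelevant covariates. These splits are chosen using the responses, and they can expose a covariate that affects only the conditional variance. Theorem~\ref{thm:masked} shows that they cannot expose masked covariates. We do not know exactly which functions fully grown CART can learn, or whether the constant $\sqrt2-1$ in Theorem~\ref{thm:counter} is sharp.

\appendix
\numberwithin{equation}{section}

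\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

We use two classical inequalities. Let $\xi_i$ be finitely many independent centered variables with $|\xi_i|\le m$, and let $v^2=\sum_i\E\xi_i^2$. Bernstein's inequality states that
\begin{equation}\label{eq:bernstein}
\P\Big\{\sum_i\xi_i>u\Big\}\le\exp\Big(-\frac{u^2}{2(v^2+mu/3)}\Big)\qquad\text{for all }u>0.
\end{equation}
Kolmogorov's converse inequality \citep[Lemma~8.1]{ledoux1991} states that for each $\eta>0$ there are constants $C_\eta,c_\eta>0$, depending only on $\eta$, such that
\begin{equation}\label{eq:kolmogorov}
\P\Big\{\sum_i\xi_i>u\Big\}\ge\exp\Big(-\frac{(1+\eta)u^2}{2v^2}\Big)\qquad\text{whenever }0<C_\eta v\le u\le c_\eta v^2/m.
\end{equation}

Rescale so that $a^2+b^2+c^2=1$, and put $W=X_3Y-\rho Y$. We have $\E Y=\E\{X_3Y\}=0$, $\E Y^2=1$ and $\E\{X_3Y^2\}=\rho$. Therefore
\begin{equation}\label{eq:W}
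\E W=\E\{WY\}=0,\qquad\E W^2=1-\rho^2\le1.
\end{equation}
Since $\sum_{i\ge1}2^{-i/2}=1/(\sqrt2-1)$, we can choose an integer $q$ with
\begin{equation}\label{eq:q}
\rho\sum_{i=1}^q2^{-i/2}>1.
\end{equation}
Fix an integer $p\ge1$ and let $D=p(q+1)+2$. We consider only cells that fix at most $D$ coordinates, and splits whose children are such cells. There are $d^{O(1)}$ of them, and each cell has mass at least $2^{-D}$. Random $o(\cdot)$ and $O(\cdot)$ terms below hold in probability, uniformly over these cells and splits.

Call a cell \emph{null} if it fixes none of $x_1,x_2,x_3$. Let $\ell=\sqrt{2\log d}$, so that $\ell\to\infty$ and $\ell=o(\sqrt n)$. For a function $\phi$ of one observation, define
\[
Z_\cell(\phi)=\frac1{\ell\sqrt{n\nu(\cell)}}\sum_{i:\,\bX_i\in\cell}\phi(\bX_i,Y_i).
\]

\textit{Step 1: Approximating the gains.}
Hoeffding's inequality and a union bound give
\[
N(\cell)=n\nu(\cell)(1+o(1)),\qquad\sum_{\bX_i\in\cell}Y_i=n\nu(\cell)\mu_\cell+O(\ell\sqrt n).
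\]
So, with probability tending to one, all the splits under consideration are valid, and
\begin{equation}\label{eq:coarse}
G(k,\cell)/n=\nu(\cell)c_k(\cell)^2+o(1).
\end{equation}
If $\cell$ is null, then $\mu_{\cell_\pm}=0$ for every split, because each monomial of $f^*$ has degree at least two. Hence $\bar Y_{\cell_\pm}=\frac2{n\nu(\cell)}\sum_{\bX_i\in\cell_\pm}Y_i+o(\ell/\sqrt n)$, and
\begin{equation}\label{eq:fine}
\sqrt{G(k,\cell)}/\ell=|Z_\cell(X_kY)|+o(1)\qquad\text{for null }\cell.
\end{equation}

\textit{Step 2: A lower bound on the winning gain.}
Fix $\eta\in(0,1)$ and a null cell $\cell$, and condition on the data columns indexed by $J(\cell)\cup\{1,2,3\}$. For the remaining indices $j$, of which there are at least $d-D-3$, the sums $\sum_{\bX_i\in\cell}X_{ij}Y_i$ are independent. Each has independent, bounded, centered terms and variance $v^2=\sum_{\bX_i\in\cell}Y_i^2$. By Hoeffding's inequality, $v^2=n\nu(\cell)(1+o(1))$ uniformly over null cells.

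When $v^2\ge n\nu(\cell)/2$, inequality \eqref{eq:kolmogorov} eventually applies with $u=(1-\eta)\ell v$. Each sum then exceeds $u$ with probability at least $d^{-(1+\eta)(1-\eta)^2}\ge d^{\eta-1}$. The probability that none does is at most $\exp(-(d-D-3)d^{\eta-1})$, which survives a union bound over cells. Since $\eta$ is arbitrary,
\begin{equation}\label{eq:winner}
\max_{j\notin J(\cell)}|Z_\cell(X_jY)|\ge1-o(1).
\end{equation}
By \eqref{eq:fine}, the largest gain is at least $(2-o(1))\log d$, which exceeds $n\gamma$. So CART splits every null node of depth less than $D$, and the chosen coordinate $j$ has $|Z_\cell(X_jY)|\ge1-o(1)$.

\textit{Step 3: A matching upper bound along paths.}
Consider a fixed chain of null cells $\cell_0\supset\cdots\supset\cell_t$ starting at the root, where $1\le t\le D$ and $\cell_{l+1}$ is a child of $\cell_l$ under a split on $j_l$. The functions $\psi_l(\bx)=\nu(\cell_l)^{-1/2}\ind\{\bx\in\cell_l\}x_{j_l}$, for $l<t$, are orthonormal and do not involve $x_1,x_2,x_3$. By \eqref{eq:W}, the $2t$ variables $\psi_l(\bX)Y$ and $\psi_l(\bX)W$ are bounded, centered and uncorrelated, with variances at most one.

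Let $\mathbf Z\in\mathbb R^{2t}$ be the vector of their sample sums divided by $\ell\sqrt n$. For a unit vector $\mathbf u$ and $\eta\in(0,1)$, inequality \eqref{eq:bernstein} gives
\[
\P\{\mathbf u\cdot\mathbf Z>(1+\eta)\sqrt t\}\le d^{-(1+\eta)^2t(1-o(1))}.
\]
Take a union bound over the at most $(2d)^t$ chains and over a fixed finite $\eta$-net of the unit sphere. With probability tending to one, $|\mathbf Z|\le\sqrt t\,(1+\eta)/(1-\eta)$ for every chain. As $\eta$ is arbitrary,
\[
\sum_{l<t}\Big(Z_{\cell_l}(X_{j_l}Y)^2+Z_{\cell_l}(X_{j_l}W)^2\Big)\le t+o(1).
\]
If the chain occurs in the CART tree, then each of the $t$ terms involving $Y$ is at least $1-o(1)$, by Step~2. Consequently, whenever CART splits a null node $\cell$ on some $j>3$,
\begin{equation}\label{eq:pinned}
|Z_\cell(X_jY)|=1+o(1),\qquad Z_\cell(X_jW)=o(1).
\end{equation}

\textit{Step 4: Most paths split on a relevant covariate.}
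Write $w(\cell)=|Z_\cell(X_3Y)|$, and suppose that CART splits a null node $\cell$ on $j>3$. Since $G(3,\cell)\le G(j,\cell)$, equations \eqref{eq:fine} and \eqref{eq:pinned} give
\begin{equation}\label{eq:cap}
w(\cell)\le1+o(1).
\end{equation}
On the other hand, the children satisfy the exact identity
\[
\sqrt2\,Z_{\cell_\pm}(X_3Y)=Z_\cell(X_3Y)\pm\big(\rho Z_\cell(X_jY)+Z_\cell(X_jW)\big).
\]
By \eqref{eq:pinned}, one child $\cell'$ has $w(\cell')\ge(w(\cell)+\rho)/\sqrt2-o(1)$. Start at any null node of depth at most $(p-1)(q+1)$ and follow such children. After $q$ splits on irrelevant coordinates we have $w\ge\rho\sum_{i=1}^q2^{-i/2}-o(1)$. By \eqref{eq:q} and \eqref{eq:cap}, the next split must be on $x_1$, $x_2$ or $x_3$.

Thus, with probability tending to one, at least a fraction $2^{-q}$ of the mass of each such null node lies in non-null nodes $q+1$ levels further down. The null nodes at depth $p(q+1)$ therefore have total mass at most $(1-2^{-q})^p$.

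\textit{Step 5: One relevant split suffices.}
Let $\cell$ be a non-null cell on which $f^*$ is nonconstant. If $x_1$ is the only one of the three relevant coordinates that it fixes, then $|c_2(\cell)|=|a|$. If it fixes only $x_2$, then $|c_1(\cell)|=|a|$. If it fixes only $x_3$, then $|c_1(\cell)|=|c|$. If it fixes two of them, then $f^*$ restricts to a nonconstant affine function of the third. In each case some relevant coordinate has nonzero signal, and the possible signals form a finite set that does not depend on $d$.

By \eqref{eq:coarse} and $\gamma=o(1)$, CART splits every such node on a relevant coordinate. Hence $f^*$ becomes constant at most two levels below any non-null node of depth at most $D-2$. Since there is no noise, all predictions below that point are exact.

With probability tending to one, then, $\fcart=f^*$ outside a set of mass at most $(1-2^{-q})^p$. We always have $|\fcart-f^*|\le2\|f^*\|_\infty$, so
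\[
\limsup\risk(\fcart)\le4\|f^*\|_\infty^2(1-2^{-q})^p.
\]
Letting $p\to\infty$ completes the proof.\qed

\end{document}
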